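# On Differential Privacy in Adversarially Robust Learning from Two Theoretical Views: Forced Memorization and Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained models tend to leak their training data. We ask when robust learning can be made differentially private, and at what cost. *First*, we turn a representation lower bound of Li and Li into a privacy lower bound. We give a class of Littlestone dimension one that is easy to learn privately and easy to learn robustly, while doing both under pure privacy costs a factor of the input dimension. *Next*, we show that approximate privacy removes this dependence for every class of Littlestone dimension $d$ and every perturbation model. With $N$ realizable examples and $\delta\le N^{-2}$, the optimal worst-case robust error of an $(\varepsilon,\delta)$-private learner is
$$\Theta\Big(\min\Big\{1,\frac{d\log(1/\delta)}{\varepsilon N}\Big\}\Big).$$
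Thus every privately learnable class is also learnable privately and robustly. Even without perturbations, our learner improves the best sample bound we know from $\tilde O(d^5)$ to $\tilde O(d)$.

## 1 Introduction

A classifier trained on sensitive data should resist perturbations of its input and reveal little about any one training example. Each requirement has a general theory. Finite VC dimension suffices for robust learning against any perturbation model (Montasser et al., 2019). Finite Littlestone dimension characterizes learning under approximate differential privacy (Alon et al., 2019; Bun et al., 2020).

The two requirements appear to conflict. Robust training makes membership inference easier (Song et al., 2019), and for halfspaces with a margin, meeting both takes more data than meeting either (Ghazi et al., 2021b). We know of no general theory of their combination, and there are two obstacles to one.

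*First*, robustness can force a classifier to store information. Li and Li (2025) pack together many tasks that share one clean classifier but need different robust classifiers. They also show that robustness on the training set is cheap if one attaches a local indicator to each example. A private learner cannot do this.

*Second*, the robust loss need not converge uniformly, even when the Littlestone dimension is one. The known polynomial-sample private learners rely on uniform convergence to compare different batches of data. This leads to our question:

> *Can every privately learnable class be learned privately and robustly, and how many examples does this take?*

Our contributions are as follows.

- In Section 3, we define private robust learning for arbitrary perturbation models.
- In Section 4, we adapt the local indicators and the packing of Li and Li. We charge the stored information to the privacy budget instead of the parameter count. The resulting lower bounds hold for all learners, proper or improper (Theorems 4.3 and 4.5).
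- In Section 5, we construct a private robust learner for every Littlestone class (Theorem 5.4). It matches the lower bound up to a constant factor (Corollary 5.5).

## 2 Additional Related Work

**Robust PAC Learning.** Montasser et al. (2019) show that robust learning can require improper learners. Hanneke and Shaeiri (2026) obtain optimal rates in terms of the VC dimension. Neither work provides privacy.

**Private Learning of Littlestone Classes.** Without perturbations, Bun et al. (2020) gave the first finite sample bound. Ghazi et al. (2021a) reduced its dependence on $d$ to $\tilde O(d^6)$, and Lyu (2025) to $\tilde O(d^5)$. As in the last two works, we select from a data-dependent list of functions that agree locally with the class. Our weights and the saturation property in Lemma 5.9 are the new ingredients.

**Privacy Together with Robustness.** The closest work is Ghazi et al. (2021b). For margin halfspaces in $\mathbb R^D$, they prove sample lower bounds of $\Omega(D/\varepsilon)$ under pure privacy and, for proper learners, $\Omega(\sqrt D/\varepsilon)$ under approximate privacy. Theorem 4.5 extends the $\sqrt D$ dependence to improper learners.

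**Borrowed Techniques.** We use the exponential mechanism (McSherry and Talwar, 2007), packing arguments (Hardt and Talwar, 2010), and generalization through privacy (Dwork et al., 2015). Our potential is related to the weighted Littlestone dimensions of Filmus et al. (2023). Our pure sets are weighted versions of the good sets of Malliaris and Shelah (2014). Theorem 4.5 combines the score attack of Cai et al. (2023) with a log-Sobolev bound on mutual information, as in Aras et al. (2019).

## 3 Preliminaries

### 3.1 Notations

We write $\mathbb B_p(x,r)$ for a closed $\ell_p$ ball, and $u(K)=\sum_{g\in K}u(g)$ for a function $u$ on a finite set $K$. All implicit constants are absolute.

A classifier is a map $g:\mathcal X\to\{\pm1\}$. For a class $C$ and a set $A\subseteq\mathcal X$, let
$$C[g,A]=\{h\in C:\ h(x)=g(x)\text{ for all }x\in A\}.$$

A *query tree* is a finite binary tree in which each internal node carries a point of $\mathcal X$ and has two outgoing edges, labeled $+1$ and $-1$. A classifier reaches a leaf by following its own values.

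### 3.2 Problem Setup

A *perturbation model* assigns to each $x$ an arbitrary nonempty set $\mathcal U(x)\subseteq\mathcal X$. The learner knows $\mathcal U$ and a class $\mathcal H$, and may output any classifier. Clean learning is the case $\mathcal U(x)=\{x\}$.

**Definition 3.1 (Robust Errors).** A classifier $g$ *fails* on $(x,y)$ if $g(z)\ne y$ for some $z\in\mathcal U(x)$. Let $\mathcal L_P(g)$ be its failure probability under a distribution $P$. Let $\ell_S(g)$ be its number of failures on a sample $S$ of size $N$. Put $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathcal L_P(h)$, and call $P$ *realizable* if $\mathrm{OPT}=0$.

**Definition 3.2 (Differential Privacy).** Two samples are *neighbors* if they differ in one example. A learner $\mathcal A$ is $(\varepsilon,\delta)$-private if, for all neighbors $S,S'$ and all events $E$,
$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta.$$
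Privacy is *pure* if $\delta=0$. We always take $0<\varepsilon\le1$.

**Definition 3.3 (Littlestone Dimension).** $\operatorname{Ldim}(\mathcal H)$ is the largest depth of a complete query tree all of whose leaves are reached by members of $\mathcal H$. It equals the optimal mistake bound in online learning (Littlestone, 1988).

Expected errors are taken over $S\sim P^N$ and the learner's randomness. We make the customary measurability assumptions, which are unnecessary when $P$ has countable support.

## 4 Analyzing Private Robust Learning from the View of Forced Memorization

We take the local indicators of Li and Li as the concepts to be learned.

**Definition 4.1 (Patch Class).** Let $\mathcal X=\mathbb R^D$, $\mathcal U(x)=\mathbb B_\infty(x,1)$, and $o_b=10b\,e_1$. For $b\in[d]$ and $u\in\{\pm1\}^D$, define the cube
$$Q_{b,u}=\mathbb B_\infty(o_b+\tfrac32u,\,1).$$
For $c=(c_1,\dots,c_d)$, let $h_c$ equal $+1$ exactly on $\bigcup_bQ_{b,c_b}$. The class of all $h_c$ is $\mathcal H_{d,D}$.

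For this class, either requirement alone has a cost independent of $D$.

**Proposition 4.2.** *The class $\mathcal H_{d,D}$ has Littlestone dimension $d$. In the realizable case, a non-private learner attains expected robust error at most $d/N$, and an $(\varepsilon,0)$-private learner attains expected clean error $O(d\log(2dN)/(\varepsilon N))$.*

**Theorem 4.3 (Lower Bound for Private Robust Learning).** *Suppose that $\kappa=\min\{D/8,\ln(\varepsilon/\delta)\}\ge5$, where $\ln(\varepsilon/0)=\infty$. For every $(\varepsilon,\delta)$-private learner, there is a distribution $P$ realizable by $\mathcal H_{d,D}$ such that*
$$\mathbb E\,\mathcal L_P(\mathcal A(S))\ge\frac1{16}\min\Big\{1,\frac{d\kappa}{8\varepsilon N}\Big\}.$$

**Proof Sketch.** Choose each $c_b$ from an error-correcting code. Place negative examples so that their balls miss $Q_{b,c_b}$ but often meet the cube of any other codeword. One fixed classifier has zero clean error on all these tasks. A classifier that is robust on block $b$, however, determines $c_b$. By group privacy, this takes $\Omega(\kappa/\varepsilon)$ examples from that block. The full proof is in Appendix C. ∎

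For pure privacy, the exponential mechanism on $\mathcal H_{d,D}$ matches this bound. At small constant error, the sample sizes therefore compare as follows when $D$ is large:
$$\underbrace{\textit{Robust}}_{O(d)},\quad\underbrace{\textit{Purely Private}}_{\tilde O(d/\varepsilon)}\quad\ll\quad\underbrace{\textit{Purely Private and Robust}}_{\Theta(dD/\varepsilon)}.$$

**Remark 4.4.** The concept $h_c$ fails on $(o_1+e_i,-1)$ exactly when $c_{1,i}=1$. So the robust losses of $\mathcal H_{1,D}$ shatter $D$ examples. This is the failure of uniform convergence mentioned in the introduction.

The same principle applies to Gaussian data.

**Theorem 4.5 (Lower Bound for Gaussian Data).** *Draw $\mu\sim\mathcal N(0,I_D)$. Under $P_\mu$, let $y$ be uniform and $x\sim\mathcal N(y\mu,I_D)$. Let $\mathcal U(x)=\mathbb B_2(x,r)$ with $r\ge4$, and let $\delta\le\varepsilon^4/D$. Any $(\varepsilon,\delta)$-private learner whose expected robust error, averaged over $\mu$, is at most $1/20$ has $N\ge r/(19\varepsilon)$.*

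**Remark 4.6.** Take $r=\sqrt D/4$ and divide all inputs by $2\sqrt D$. Except with probability $e^{-\Omega(D)}$, an example then lies in the unit ball and has margin $1/4$. For fixed $\varepsilon$, even improper private learners thus need $\Omega(\sqrt D)$ examples to learn such halfspaces robustly at radius $1/8$. The Perceptron makes only $O(1)$ mistakes on these data. Hence a mistake bound that depends on a margin cannot replace the Littlestone dimension in the next section.

## 5 Analyzing Private Robust Learning from the View of Littlestone Dimension

### 5.1 Construction of the Learner

Fix any $\mathcal U$, any $\mathcal H$ with $\operatorname{Ldim}(\mathcal H)\le d$ where $d\ge1$, and $\delta\in(0,1/2]$. For a large absolute constant $C_0$, set
$$\theta=\frac{\min\{\delta,1/N\}}{20},\qquad t=\Big\lceil C_0\Big(\frac{dN}{\theta}\Big)^5\Big\rceil,\qquad R=\frac{4t+2}{\theta},$$
$$q=\Big\lceil\log_2\frac{(2t+2)^dR^d}{\theta}\Big\rceil,\qquad J=\Big\lceil\frac q\theta\Big\rceil,\qquad k_j=N+d+(J-j)q\quad(0\le j\le J).$$
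Only $q=O(d\log(dN/\delta))$ will enter the error bound.

We first score a subclass by trading its Littlestone dimension against its training loss.

**Definition 5.1 (Potential).** For $C\subseteq\mathcal H$ and a leaf $v$ of a query tree, let $C_v$ be the set of members of $C$ that reach $v$. Define
$$\Phi_S(C)=\max_{\text{query trees}}\ \min_{\text{leaves }v}\ R^{\operatorname{depth}(v)}\max_{h\in C_v}e^{-\varepsilon\ell_S(h)/2},$$
where a maximum over the empty set is zero.

A classifier receives a large weight if the potential stays large whenever we impose agreement with it on a few points.

**Definition 5.2 (Weights).** For any classifier $g$, let
$$w_j(g)=\min_{|A|\le k_j}\Phi_S(\mathcal H[g,A]),\qquad W_S(g)=\sum_{j=0}^J(1-\theta)^jw_j(g).$$

Let $\mathcal F$ consist of the finite Boolean combinations $g$ of members of $\mathcal H$ such that $\mathcal H[g,A]\neq\emptyset$ whenever $|A|\le d+1$. It contains $\mathcal H$.

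A set $L\subseteq\mathcal F$ is *$s$-separable* if some query tree of depth at most $s$ sends its members to distinct leaves. Put
$$Z_S(s)=\max\{W_S(L):L\subseteq\mathcal F\text{ is }s\text{-separable}\}.$$
Appendix B shows that all these extrema are attained.

**Definition 5.3 (Learner).** Choose, by any fixed rule, a $t$-separable set $L_S$ with $W_S(L_S)=Z_S(t)$. Output $g\in L_S$ with probability $W_S(g)/Z_S(t)$.

### 5.2 Main Results

**Theorem 5.4 (Upper Bound for Private Robust Learning).** *The learner of Definition 5.3 is $(\varepsilon,\delta)$-private. For every distribution $P$,*
$$\mathbb E\,\mathcal L_P(\mathcal A(S))\le e^\varepsilon\,\mathrm{OPT}+O\Big(\frac{d\Lambda}{\varepsilon N}\Big),\qquad\Lambda=\log\frac{dN}{\delta}.$$
*Running it with $\min\{\varepsilon,\sqrt{d\Lambda/N}\}$ in place of $\varepsilon$ gives expected robust error at most*
$$\mathrm{OPT}+O\Big(\sqrt{\frac{d\Lambda}N}+\frac{d\Lambda}{\varepsilon N}\Big).$$

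Let $\mathcal R(d,N,\varepsilon,\delta)$ be the minimax expected robust error of $(\varepsilon,\delta)$-private learners on realizable distributions, in the worst case over $\mathcal U$ and over classes of Littlestone dimension at most $d$.

**Corollary 5.5 (Optimal Rate).** *For $0<\delta\le\min\{N^{-2},e^{-10}\}$,*
$$\mathcal R(d,N,\varepsilon,\delta)=\Theta\Big(\min\Big\{1,\frac{d\log(1/\delta)}{\varepsilon N}\Big\}\Big).$$

Call a problem *privately learnable* if $(0.1,N^{-3})$-private learners have expected error tending to zero, uniformly over realizable distributions.

**Corollary 5.6 (Characterization).** *The following are equivalent:*

1. *$\mathcal H$ is privately learnable without perturbations.*
2. *$\operatorname{Ldim}(\mathcal H)<\infty$.*
3. *$\mathcal H$ is privately and robustly learnable for every perturbation model.*

### 5.3 Analysis of the Learner

Changing one example changes each weight by a factor of at most $e^{\varepsilon/2}$. The difficulty is that it may also change the list $L_S$. We control this in three steps, which are proved in Appendix B.

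**Step I: The potential dominates sums of weights.** The separating tree below may be deep, but the hypothesis concerns only sets of $q$ points.

**Lemma 5.7 (Domination).** *Let $C\subseteq\mathcal H$, let $K\subseteq\mathcal F$ be $(2t+1)$-separable, and let $u:K\to[0,\infty)$. If $\Phi_S(C[g,B])\ge u(g)$ for all $g\in K$ and $|B|\le q$, then $\Phi_S(C)\ge(1-\theta)u(K)$.*

**Step II: A majority vote inherits the weight of its voters.** Write
$$W^-=\sum_{j<J}(1-\theta)^jw_j,\qquad\eta=\frac{\theta}{Jk_0}.$$
A finite set $K$ with $W^-(K)>0$ is *pure* if, at every point $x$, one of the two labels has $W^-$-weight at most $\eta W^-(K)$ in $K$. Let $g_K(x)$ be the other label.

**Lemma 5.8 (Merging).** *If $K\subseteq\mathcal F$ is pure and $(2t+1)$-separable, then $g_K\in\mathcal F$ and $W_S(g_K)\ge(1-\theta)^3W^-(K)$.*

**Step III: Doubling the depth adds almost no weight.** A tree of depth $t$ splits almost all the weight of a $(2t+1)$-separable list into pure sets. Replacing each of them by its majority vote gives the key lemma.

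**Lemma 5.9 (Saturation).** *For every sample $S$, we have $Z_S(2t+1)\le(1+6\theta)Z_S(t)$.*

The union $L_S\cup L_{S'}$ is $(2t+1)$-separable. For neighboring samples, each list therefore contains almost all the weight of the other, and privacy follows.

## 6 Conclusion

Robustness can force a learner to identify its target when clean learning does not. Under pure privacy, the resulting cost is unbounded even at Littlestone dimension one. Under approximate privacy, every Littlestone class remains learnable, and the optimal worst-case rate is $d\log(1/\delta)/(\varepsilon N)$.

Our learner is not computationally efficient, and particular classes may admit faster rates. In the agnostic bound, we do not know whether the factor $\Lambda$ under the square root is needed.

## References

- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
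- E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT 2019.
- A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of private learners. ITCS 2013.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.
- M. Bun, R. Livni, S. Moran. An equivalence between private classification and online prediction. FOCS 2020.
- T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
- Y. Filmus, S. Hanneke, I. Mehalel, S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. COLT 2023.
- B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021a.
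- B. Ghazi, R. Kumar, P. Manurangsi, T. Nguyen. Robust and private learning of halfspaces. AISTATS 2021b.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- B. Li, Y. Li. On the clean generalization and robust overfitting in adversarial training from two theoretical views: representation complexity and training dynamics. ICML 2025; arXiv:2306.01271.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- X. Lyu. Private learning of Littlestone classes, revisited. Preprint, 2025.
- M. Malliaris, S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 2014.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
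- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT 2019.
- L. Song, R. Shokri, P. Mittal. Privacy risks of securing machine learning models against adversarial examples. CCS 2019.

## Appendix A. Preliminary Lemmas

**Lemma A.1.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-private.*

*(a) $\mathbb E\,\mathcal L_P(\mathcal A(S))\le e^\varepsilon\,\mathbb E\,\ell_S(\mathcal A(S))/N+\delta$.*

*(b) If $S,S'$ differ in at most $m$ examples, then $\Pr[\mathcal A(S)\in E]\le e^{m\varepsilon}(\Pr[\mathcal A(S')\in E]+\delta/\varepsilon)$.*

*Proof.* (a) Let $S^i$ be $S$ with its $i$-th example redrawn. The left side equals the probability that $\mathcal A(S^i)$ fails on the $i$-th example of $S$. Apply privacy conditionally on $(S,S^i)$, then average over $i$.

(b) Iterate the definition and use $\sum_{i<m}e^{i\varepsilon}\le e^{m\varepsilon}/\varepsilon$. ∎

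The size bound in the next lemma is the Sauer lemma for trees (see Ben-David et al., 2009).

**Lemma A.2.** *An $s$-separable subset of $\mathcal F$ has at most $(s+1)^d$ members. The union of two $s$-separable sets is $(2s+1)$-separable.*

*Proof.* In a tree of depth $d+1$, every leaf reached by $\mathcal F$ is also reached by $\mathcal H$. Hence $\operatorname{Ldim}(\mathcal F)\le d$.

The root of a separating tree splits a nonempty set into two $(s-1)$-separable parts. At least one part is empty or has smaller Littlestone dimension than the set. Induction on $s$ bounds the size by $\sum_{i\le d}\binom si\le(s+1)^d$.

For the union, run one tree and then the other. Each leaf holds at most one member of each set, so one more query suffices. ∎

**Lemma A.3 (Gaussian Inequalities; Ledoux, 2001).** *Let $\gamma=\mathcal N(0,I_D)$. An $L$-Lipschitz function $f$ satisfies $\operatorname{Var}_\gamma f\le L^2$ and $\gamma(f\ge\mathbb E_\gamma f+s)\le e^{-s^2/(2L^2)}$ for $s\ge0$. A smooth positive probability density $p$ relative to $\gamma$ satisfies*
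$$\int p\ln p\,d\gamma\le\frac12\int\|\nabla\ln p\|^2p\,d\gamma.$$

## Appendix B. Proof for Section 5

Write $\ell^*=\min_{h\in\mathcal H}\ell_S(h)$. We drop the subscript $S$ when the sample is fixed.

**Parameters.** Let $M=dN/\theta$. Since $t\ge M$, we have $q=O(d\log t)$, $J=O(d\log t/\theta)$ and $k_0=O(Nd^2\log^2t/\theta)$. Therefore
$$q/\eta=qJk_0/\theta=O(M^4\log^4t)=O(M^4t^{1/5})=O(C_0^{-4/5}t).$$
For large $C_0$, this gives $\eta t\ge q$. Also $\theta J\ge q$. By the choice of $q$,
$$\max\{(1-\eta)^t,(1-\theta)^J\}\cdot(2t+2)^dR^d\le\theta.\tag{1}$$

**Lemma B.1.** *The potential has the following properties.*

*(a) It is monotone under inclusion.*

*(b) $\Phi(C)\ge R\min_{b=\pm1}\Phi(\{h\in C:h(x)=b\})$ for every $x$.*

*(c) $m(C)\le\Phi(C)\le R^dm(C)$, where $m(C)=\max_{h\in C}e^{-\varepsilon\ell(h)/2}$.*

*(d) For neighboring samples, corresponding values of $\Phi$, $W$ and $Z$ differ by a factor of at most $e^{\varepsilon/2}$.*

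*Proof.* The one-leaf tree gives the lower bound in (c). In a tree of positive value, every leaf is reached by $C$. Some leaf then has depth at most $d$, since otherwise $\operatorname{Ldim}(C)\ge d+1$. This gives the upper bound.

Each tree therefore has value zero or $R^ie^{-\varepsilon n/2}\le R^d$, for integers $i\ge0$ and $0\le n\le N$. There are finitely many such values. Together with Lemma A.2, this shows that all extrema in Section 5.1 are attained.

Part (a) is immediate. For (b), attach optimal trees for the two subclasses below a root labeled $x$. Part (d) follows from $|\ell_S(h)-\ell_{S'}(h)|\le1$, because sums, minima and maxima preserve multiplicative bounds. ∎

A minimizer $h^*$ of $\ell$ lies in every $\mathcal H[h^*,A]$, and $\{h^*\}$ is $t$-separable. Hence
$$Z(t)\ge w_0(h^*)\ge e^{-\varepsilon\ell^*/2}.\tag{2}$$

**Proof of Lemma 5.7.** We prove a more general statement by induction on $s$. Let $p\ge0$ be an integer, and let $K$ be nonempty and $s$-separable. Suppose that $\Phi(C[g,B])\ge u(g)$ for all $g\in K$ and $|B|\le p$. Then
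$$\Phi(C)\ge\min\{1,2^p/|K|\}\,(1-2/R)^s\,u(K).\tag{3}$$

Taking $B=\emptyset$ gives $\Phi(C)\ge u(K)/|K|$. This proves (3) if $p=0$, $|K|=1$ or $u(K)=0$. In particular, it covers $s=0$.

Otherwise, the root $x$ of the separating tree splits $K$ into $(s-1)$-separable sets $K_+$ and $K_-$. There are two cases.

- *Some $b$ has $u(K_b)\ge(1-2/R)u(K)$.* Apply the induction hypothesis to $K_b$, with the same $C$ and $p$. Since $|K_b|\le|K|$, this gives (3).
- *Both parts have $u(K_b)>2u(K)/R$.* Let $C_b=\{h\in C:h(x)=b\}$. For $g\in K_b$, we have $C_b[g,B]=C[g,B\cup\{x\}]$. So the induction hypothesis applies to $C_b$, $K_b$ and $p-1$, and gives
$$\Phi(C_b)\ge\min\{1,2^{p-1}/|K|\}\,(1-2/R)^{s-1}\,\frac{2u(K)}R.$$
This holds for both labels, so Lemma B.1(b) gives (3).

Now take $s=2t+1$ and $p=q$. We have $|K|\le(2t+2)^d\le2^q$ and $(1-2/R)^{2t+1}\ge1-\theta$. ∎

**Proof of Lemma 5.8.** For each $0\le j<J$, choose $A_j$ with $|A_j|\le k_{j+1}$ and
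$$w_{j+1}(g_K)=\Phi(\mathcal H[g_K,A_j]).$$
Let $K'$ consist of the members of $K$ that agree with $g_K$ on $\bigcup_jA_j$. This union has at most $Jk_0$ points, so purity gives
$$W^-(K')\ge(1-Jk_0\eta)W^-(K)=(1-\theta)W^-(K).$$

Fix $j$ and put $C=\mathcal H[g_K,A_j]$. For $g\in K'$ and $|B|\le q$, we have $C[g,B]=\mathcal H[g,A_j\cup B]$ and $|A_j\cup B|\le k_j$. Thus $\Phi(C[g,B])\ge w_j(g)$. Lemma 5.7 now gives
$$w_{j+1}(g_K)\ge(1-\theta)w_j(K').$$
Multiply by $(1-\theta)^{j+1}$ and sum over $j<J$:
$$W(g_K)\ge(1-\theta)^2W^-(K')\ge(1-\theta)^3W^-(K).$$

In particular, some $w_j(g_K)$ is positive. Since $k_j\ge d+1$, it follows that $\mathcal H[g_K,A]\ne\emptyset$ whenever $|A|\le d+1$. Finally, $g_K$ is a weighted majority of finitely many members of $\mathcal F$, so it is a finite Boolean combination of members of $\mathcal H$. Hence $g_K\in\mathcal F$. ∎

**Proof of Lemma 5.9.** Let $L$ be $(2t+1)$-separable, so that $|L|\le(2t+2)^d$. By Lemma B.1(c), (1) and (2),
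$$W(L)-W^-(L)\le(1-\theta)^J|L|R^de^{-\varepsilon\ell^*/2}\le\theta Z(t).\tag{4}$$
We may therefore assume that $W^-(L)>0$.

Grow a query tree, starting with $L$ at the root. Stop at a node if its set $K$ is pure or its depth is $t$. Otherwise, query a point at which both labels have weight greater than $\eta W^-(K)$.

Each child has positive weight, and at most a $1-\eta$ fraction of its parent's weight. There are at most $|L|$ leaves, and all impure leaves have depth $t$. By (1), the impure leaves have total weight at most $\theta W^-(L)$.

At a pure leaf $K$, all members agree on the queries along its path, so $g_K$ reaches that same leaf. The functions $g_K$ thus form a $t$-separable set. Lemma 5.8 gives
$$Z(t)\ge\sum_{K\text{ pure}}W(g_K)\ge(1-\theta)^4W^-(L).$$
Combining this with (4) and using $\theta\le1/20$,
$$W(L)\le\big((1-\theta)^{-4}+\theta\big)Z(t)\le(1+6\theta)Z(t).\qquad∎$$

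**Proof of Theorem 5.4.**

*Privacy.* Let $S,S'$ be neighbors. By Lemma B.1(d), every $g$ satisfies
$$\frac{W_S(g)}{Z_S(t)}\le e^\varepsilon\frac{W_{S'}(g)}{Z_{S'}(t)}.\tag{5}$$
By Lemmas A.2 and 5.9,
$$W_{S'}(L_S\setminus L_{S'})=W_{S'}(L_S\cup L_{S'})-Z_{S'}(t)\le6\theta Z_{S'}(t).$$
For an event $E$, sum (5) over $E\cap L_S$ and split the sum according to membership in $L_{S'}$. This gives
$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+6e\theta.$$
So the learner is $(\varepsilon,\min\{\delta,1/N\})$-private.

*Robust training error.* Fix $g$. For each training example on which $g$ fails, choose one perturbation that witnesses the failure. These points form a set $A$ of size at most $N\le k_J$. Every $h\in\mathcal H[g,A]$ fails on the same examples, so $\ell(h)\ge\ell(g)$. By Lemma B.1(c),
$$W(g)\le\theta^{-1}R^de^{-\varepsilon\ell(g)/2}.$$
Together with (2), this shows that the output $g$ satisfies
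$$\mathbb E\big[e^{\varepsilon(\ell(g)-\ell^*)/2}\,\big|\,S\big]\le|L_S|\,R^d/\theta\le2^q.$$
Jensen's inequality gives $\mathbb E[\ell(g)\mid S]\le\ell^*+2q/\varepsilon$.

*Robust test error.* We have $\mathbb E\,\ell^*\le N\cdot\mathrm{OPT}$. Lemma A.1(a) therefore gives
$$\mathbb E\,\mathcal L_P(g)\le e^\varepsilon\Big(\mathrm{OPT}+\frac{2q}{\varepsilon N}\Big)+\frac1N.$$
This is the first bound. The second follows because $e^{\varepsilon'}\mathrm{OPT}\le\mathrm{OPT}+2\varepsilon'$ for $0<\varepsilon'\le1$. ∎

**Proof of Corollary 5.5.** The upper bound is trivial if $d>N$. Otherwise $\Lambda\le2\log(1/\delta)$, and Theorem 5.4 applies.

For the lower bound, use Theorem 4.3 with $D\ge8\ln(1/\delta)$. If $\varepsilon\ge1/N$, then $\varepsilon\ge\sqrt\delta$, so $\kappa\ge\frac12\ln(1/\delta)\ge5$. If $\varepsilon<1/N$, the learner is also $(1/N,\delta)$-private, and the previous case gives constant error. ∎

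**Proof of Corollary 5.6.** Theorem 5.4 gives (2)⇒(3). Taking $\mathcal U(x)=\{x\}$ gives (3)⇒(1).

Alon et al. (2019) prove that a $(0.1,O(1/(N^2\log N)))$-private learner with clean error at most $1/16$ with probability at least $15/16$ needs $N=\Omega(\log^*\operatorname{Ldim}(\mathcal H))$. With Markov's inequality, this gives (1)⇒(2). ∎

## Appendix C. Proof for Section 4

**Proof of Proposition 4.2.** The cubes are pairwise disjoint. An online learner that predicts $+1$ only on cubes already seen to be positive makes at most $d$ mistakes. One cube center from each block gives a shattered set of size $d$. So the Littlestone dimension is $d$.

In a robustly realizable distribution, each positive example is almost surely the center of a target cube. Predict $+1$ exactly on the balls around the positive training examples. If the centers have masses $p_b$, the expected error is $\sum_bp_b(1-p_b)^N\le d/N$.

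For clean private learning, we use a random representation in the manner of Beimel et al. (2013). Hash the cubes independently and uniformly into $dN$ buckets. Each $d$-tuple of buckets defines a classifier that is positive on the cubes in those buckets. The tuple containing the target's cubes errs at any fixed point with probability at most $1/N$.

Select a tuple with probability proportional to $e^{-\varepsilon\ell_S/2}$, where $\ell_S$ now counts clean errors. This is $(\varepsilon,0)$-private. By the Jensen argument of Appendix B, the expected number of training errors is at most $1+(2d/\varepsilon)\ln(dN)$. Apply Lemma A.1(a). ∎

**Proof of Theorem 4.3.**

*The packing.* The Gilbert–Varshamov bound gives a code $\mathcal C\subseteq\{\pm1\}^D$ with pairwise Hamming distances at least $D/4$ and $|\mathcal C|\ge e^{D/8}$.

For $u\in\mathcal C$, define $P_{b,u}$ as follows. With probability $1/2$, it outputs $(o_b+\frac32u,+1)$. Otherwise, it outputs $(o_b-u_ie_i,-1)$ for a uniform $i\in[D]$.

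Let $p=\min\{1,d\kappa/(8\varepsilon N)\}$. For $c\in\mathcal C^d$, let $P_c$ give weight $p/d$ to each $P_{b,c_b}$ and the remaining weight to the example $(0,-1)$.

Every negative point has $\ell_\infty$-distance more than $2$ from every target center. So $h_c$ has zero robust error on $P_c$. The classifier that is positive on all cubes has zero clean error on every $P_c$.

*A robust classifier determines the codeword.* Say that $g$ *fits* $u$ in block $b$ if $\mathcal L_{P_{b,u}}(g)<1/8$. In that case, $g=+1$ on all of $Q_{b,u}$.

Suppose that $g$ fits distinct codewords $u,u'$. The point $o_b+u'$ lies in $Q_{b,u'}$, so $g$ is positive there. Whenever $u_i\ne u_i'$, this point also lies in the unit ball around $o_b-u_ie_i$. Hence $g$ fails on at least a quarter of the negative points of $P_{b,u}$, a contradiction. So $g$ fits at most one codeword in each block.

*Privacy limits decoding.* Fix $b$ and all codewords other than $c_b=u$. Obtain $S^0$ from $S\sim P_c^N$ by replacing every example from block $b$ with $(0,-1)$. The law of $S^0$ does not depend on $u$.

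By Markov's inequality, with probability at least $3/4$ we replace at most $4Np/d\le\kappa/(2\varepsilon)$ examples. Lemma A.1(b) gives
$$\Pr[\mathcal A(S)\text{ fits }u]\le\tfrac14+e^{\kappa/2}\big(\Pr[\mathcal A(S^0)\text{ fits }u]+\delta/\varepsilon\big).$$
The events on the right are disjoint as $u$ varies. So the average over $u\in\mathcal C$ is at most
$$\tfrac14+e^{\kappa/2}(e^{-D/8}+\delta/\varepsilon)\le\tfrac14+2e^{-\kappa/2}\le\tfrac12.$$

For uniform $c$, each block therefore contributes expected error at least $\frac pd\cdot\frac12\cdot\frac18$. Some $c$ has expected error at least $p/16$. ∎

**Proof of Theorem 4.5.** Let $g$ be the learner's output. We bound the mutual information $I(\mu;g)$ from both sides.

*Robustness forces information.* For a fixed $g$, let $M(g)=\{\mu:\mathcal L_{P_\mu}(g)\le1/4\}$, and suppose this set is nonempty. Let $A_\pm$ be the set of points whose entire $r$-ball has label $\pm1$. These two sets are at distance at least $2r$. Define the $1$-Lipschitz function
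$$\psi(m)=\mathbb E_{\xi\sim\gamma}\operatorname{dist}(m+\xi,A_+).$$

If $\mu\in M(g)$, each of the events $\mu+\xi\in A_+$ and $-\mu+\xi\in A_-$ has probability at least $1/2$. The variance bound in Lemma A.3 gives $\psi(\mu)\le\sqrt2$ and $\psi(-\mu)\ge2r-\sqrt2$.

The odd, $2$-Lipschitz function $\psi(-\mu)-\psi(\mu)$ is thus at least $r$ on $M(g)$. Hence $\gamma(M(g))\le e^{-r^2/8}$.

Under the joint law of $(\mu,g)$, Markov's inequality gives $\Pr[\mu\in M(g)]\ge4/5$. Data processing for relative entropy, applied to this event, yields
$$I(\mu;g)\ge\frac45\cdot\frac{r^2}8-\ln2\ge\frac{r^2}{20}.\tag{6}$$

*Privacy limits information.* Put $\xi_i=y_ix_i-\mu$. Let $\pi_S$ be the posterior density of $\mu$ given $S$, relative to $\gamma$. It satisfies $\nabla\pi_S(\mu)=\pi_S(\mu)\sum_i\xi_i$.

The posterior density given $g$ is $p_g=\mathbb E[\pi_S\mid g]$. Consequently,
$$\nabla\ln p_g(\mu)=v_\mu(g):=\mathbb E\Big[\sum_i\xi_i\ \Big|\ g,\mu\Big].$$
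Lemma A.3 gives $I(\mu;g)\le\frac12\mathbb E\|v_\mu(g)\|^2$.

Condition on $\mu$ from now on, and write
$$\sigma^2=\mathbb E\|v_\mu(g)\|^2=\sum_i\mathbb E\langle v_\mu(g),\xi_i\rangle\le ND.$$
Fix $i$, and let $g'$ be the output after the $i$-th example is redrawn. Let $\rho$ and $\rho'$ be the laws of $(g,\xi_i)$ and $(g',\xi_i)$. They have the same marginals, and $\rho'$ is a product measure. Under $\rho'$, the function $T(g,\xi)=\langle v_\mu(g),\xi\rangle$ has mean zero and second moment $\sigma^2$.

As measures,
$$|\rho-\rho'|\le(e^\varepsilon-1)\rho'+(\rho-e^\varepsilon\rho')_++(\rho'-e^\varepsilon\rho)_+.$$
Let $\nu$ be either of the last two terms. It is dominated by $\rho$ or $\rho'$, and privacy bounds its mass by $\delta$. Since $\|\xi\|^2$ has mean $D$ and variance $2D$, Cauchy–Schwarz gives
$$\int\|\xi\|^2d\nu\le\delta D+\sqrt{2\delta D}\le4\varepsilon^2,\qquad\text{and hence}\qquad\int|T|\,d\nu\le2\varepsilon\sigma.$$

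It follows that $\mathbb E_\rho T\le(e^\varepsilon-1)\sigma+4\varepsilon\sigma\le6\varepsilon\sigma$. Summing over $i$ gives $\sigma\le6\varepsilon N$ for every $\mu$, so $I(\mu;g)\le18\varepsilon^2N^2$. Comparing with (6) gives $N\ge r/(19\varepsilon)$. ∎
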